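# Uniformly stable inference from one trajectory of a perturbed diffusion: Dimension two is the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of parameters in a smooth, elliptic, dissipative stochastic differential equation from one continuously observed trajectory of another smooth, elliptic, recurrent diffusion. The marginal laws of the two processes are within Prokhorov distance $\varepsilon$ when they are started at finitely many trial points. No quantitative bounds are imposed on the coefficients or the mixing of the observed process. For linear parametrizations satisfying a rank condition, an ensemble of $N$ short trajectories is known to give an error of order $\varepsilon+N^{-1/2}$. For compact parameter sets, we show that a single trajectory, observed up to a stopping time, can give the same guarantee exactly when the dimension is at most two. In higher dimensions the worst-case error of every procedure stays bounded away from zero, even for stationary data and known, arbitrarily small $\varepsilon$. In the plane we also show that if the path laws are $\varepsilon$-close from just one starting point, then $N$ passages through fixed discs suffice. Closeness of marginals is not enough for this.

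## 1. Introduction

Effective stochastic differential equation (SDE) models are often fitted to data from a more complicated process that is close to the model only in law. Likelihood methods can then be asymptotically biased [10]. Krumscheid [7] formulated this difficulty as a question of stability under weak perturbations and constructed a least squares estimator that is stable in every dimension $d$. Its analysis uses the perturbed process only through its marginal laws when started at finitely many trial points.

Two observation designs are treated in [7]. For an ensemble of $N$ short trajectories per trial point and a perturbation of size $\varepsilon$, the error is at most
$$C\bigl(\varepsilon+N^{-1/2}\bigr),\tag{1.1}$$
apart from discretization terms. Here $C$ does not depend on $\varepsilon$. For one long trajectory, convergence is proved when $N\to\infty$ first and $\varepsilon\to0$ afterwards. The statistical error suggested for this design in [7, Sec. 4.3] is $c(\varepsilon)N^{-2/(d+4)}$, with an uncontrolled constant. It is natural to ask whether a different estimator could achieve (1.1) from one trajectory.

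Later results for one trajectory use more information about the perturbation. The filtering approach of [1] concerns two-scale Langevin dynamics. The minimum distance estimator of [3] assumes that the invariant laws converge. Simultaneous limits in $\varepsilon$ and the observation time are studied in [2] for scalar diffusions, under two-sided bounds on the scale density and the diffusion coefficient.

The present work answers the question for perturbations that are smooth, elliptic, recurrent diffusions. It has two objectives. Firstly, we prove that no uniform guarantee is possible for $d\ge3$. We construct a diffusion that imitates one model from every trial point, while its stationary trajectory is almost indistinguishable, for as long as we wish, from that of another model. Secondly, we show that (1.1) can be achieved for $d\le2$. In the plane the procedure checks its own reliability by counting loops in the observed path. If the perturbation is small on path space, even from a single unknown starting point, this check is unnecessary and $N$ passages through fixed discs suffice.

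The closest earlier work on the underlying geometry is that of Yadin and Yehudayoff [13]. They use loops to show that convergence of a planar random walk to Brownian motion from one vertex implies convergence of its Poisson kernel; see also [5, Sec. 3.3]. They observe that this can fail on one-dimensional subsets when $d>2$, and for nonplanar chains that select their future by an initial coin toss. Both mechanisms appear in our counterexample. The use of the maximum principle along planar curves is classical [11]. What we add is the impossibility result for stationary data, the data-driven loop check under a hypothesis on marginals alone, and an estimate of Yadin–Yehudayoff type that is linear in $\varepsilon$ (Lemma 5.3).

Section 2 describes the framework, and Section 3 contains the lower bound. The procedures for $d\le2$ are introduced in Section 4 and analysed in Section 5. Section 6 gives examples concerning sharpness, and Section 7 lists open questions.

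## 2. Inference Framework for One Long Trajectory

### 2.1. Setting and assumptions

Let $X^\theta$ be the diffusion in $\mathbb R^d$ with generator
$$\mathcal L_\theta=\sum_{j=1}^n\theta_j\mathcal L_j,\qquad \mathcal L_j=f_j\cdot\nabla+\tfrac12G_j:\nabla\nabla .$$
We write $\mathbb P^\theta_x$ and $\mathbb E^\theta_x$ for its law and expectation when started at $x$. Fix times $0<t<T$ and trial points $\Xi=\{\xi_1,\dots,\xi_m\}$. The ball $B(x,r)$ is open.

**Assumption 2.1** (Model). The set $\Theta\subset\mathbb R^n$ is compact and has at least two elements. The $f_j,G_j$ are smooth, and $G(x;\theta)=\sum_j\theta_jG_j(x)$ is positive definite for all $x$ and all $\theta\in\Theta$. Moreover, $\mathcal L_\theta|x|^2\le C-c|x|^2$ for some $c,C>0$ and all $\theta\in\Theta$.

**Assumption 2.2** (Rank condition). There is $\phi\in C^2(\mathbb R^d)$ such that $\phi$ and all $\mathcal L_j\phi$ are bounded and Lipschitz, and the matrix
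$$\Bigl(\int_0^t\mathbb E^\theta_{\xi_i}\,\mathcal L_j\phi(X_s)\,ds\Bigr)_{i\le m,\;j\le n}$$
has rank $n$ for every $\theta\in\Theta$.

This is the rank condition of [7], with Lipschitz continuity added. For example, let $\mathcal L_\theta=-\theta_1x\cdot\nabla+\theta_2\Delta$ with $\Theta\subset(0,\infty)^2$ compact. In every dimension the condition holds for $\phi(x)=e^{-|x|^2/2}$, two trial points of different norms, and small $t$.

**Definition 2.1** (Perturbations). A *regular diffusion* $Y$ is a time-homogeneous diffusion in $\mathbb R^d$ with smooth coefficients and positive definite diffusion matrix, which does not explode and visits every ball at arbitrarily large times. Its generator is $\mathcal L_Y$ and its law from $x$ is $\mathbb P_x$.

- The *path distance* $\pi_{\rm p}(Y,\theta;\xi)$ is the Prokhorov distance between $\mathbb P_\xi$ and $\mathbb P_\xi^\theta$ on $C([0,T],\mathbb R^d)$.
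- The *marginal distance* $\pi_{\rm m}(Y,\theta)$ is the supremum, over $\xi\in\Xi$ and $s\le T$, of the Prokhorov distance between the time-$s$ marginals of these two laws.

Clearly $\pi_{\rm m}\le\max_{\xi\in\Xi}\pi_{\rm p}$. The condition $\pi_{\rm m}(Y^\varepsilon,\theta)\to0$ says that $Y^\varepsilon$ is a weak perturbation in the sense of [7, Def. 2.3] from each trial point. The two-scale Langevin equations in [7, Secs. 5.2, 5.3] define regular diffusions. Systems with unobserved fast variables are not covered.

**Definition 2.2** (Uniform convergence). A *procedure* consists of a stopping time $\tau$, almost surely finite for every regular diffusion and initial law, and an estimate $\hat\theta$ determined by the path on $[0,\tau]$. A sequence of procedures is *uniformly convergent* if, for every $\eta>0$,
$$\sup\ \mathbb P\bigl(|\hat\theta_N-\theta|>\eta\bigr)\to0\qquad\text{as }(\varepsilon,1/N)\to(0,0).$$
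The supremum is over $\theta\in\Theta$, regular $Y$ with $\pi_{\rm m}(Y,\theta)\le\varepsilon$, and all initial laws.

**Remark 2.1.** A deterministic observation time would make the problem impossible in every dimension, because $Y$ could spend that time in a distant potential well. Stopping times remove this obstruction. They also allow a procedure to choose its bandwidth and sample size from the data.

### 2.2. Standard facts

We use the following properties of diffusions with smooth coefficients.

**(F1)** The law depends weakly continuously on the starting point and on the coefficients, under locally uniform convergence, if the limiting equation does not explode. The limiting noise may be degenerate [12, Ch. 11].

**(F2)** Let $Y$ be regular, let $\tau_D$ be the exit time from a ball $D$, and let $H$ be bounded and measurable. Then $u(z)=\mathbb E_zH(Y_{\tau_D})$ is smooth in $D$, solves $\mathcal L_Yu=0$, and obeys the maximum principle [4].

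**(F3)** For $x,y$ in a compact set, the transition density of $X^\theta$ is at most $Cs^{-d/2}$ for $s\le T$. It is bounded below by a positive constant when $s$ lies in a compact subset of $(0,T]$. Both bounds are uniform in $\theta$.

**(F4)** Suppose that an elliptic generator satisfies $\mathcal LV\le C-cV$, where $V\ge1$ tends to infinity. Then the diffusion is regular and has a unique invariant law $\mu$, with $\int V\,d\mu\le C/c$. Its time-$s$ law from $x$ is within $C'V(x)e^{-c's}$ of $\mu$ in total variation. The mean hitting time of a fixed ball is $O(V(x))$ [9].

**(F5)** Points are polar for $X^\theta$ when $d\ge2$, and compact smooth arcs are polar when $d\ge3$; see [6, 8].

If $\Gamma$ is compact and polar, $O\supset\Gamma$ is bounded and open, and $S<\infty$, then
$$\sup_{x\notin O}\ \mathbb P_x^\theta\Bigl(\min_{s\le S}\operatorname{dist}(X_s,\Gamma)\le r\Bigr)\to0\qquad\text{as }r\to0.\tag{2.1}$$
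Indeed, it suffices to consider $x\in\partial O$. There the probabilities are upper semicontinuous by (F1) and decrease to zero, so Dini's theorem applies.

## 3. A Lower Bound in Dimension Three and Above

**Proposition 3.1.** *Let $d\ge3$ and let Assumption 2.1 hold. Let $\theta,\theta'\in\Theta$ and $\varepsilon,\eta,S>0$. There is a geometrically ergodic regular diffusion $Y$, whose generator equals $\mathcal L_{\theta'}$ outside a compact set, such that*

1. *$\pi_{\rm p}(Y,\theta;\xi)\le\varepsilon$ for every $\xi\in\Xi$;*
2. *the stationary versions of $Y$ and $X^{\theta'}$ are within total variation distance $\eta$ on $C([0,S],\mathbb R^d)$.*

*Proof.* We store typical paths of $X^\theta$ in tubes so thin that $X^{\theta'}$ rarely finds them.

*Step 1: The curves.* By the law of large numbers, for some $K$ and each $\xi\in\Xi$ there are paths $\gamma_{\xi,1},\dots,\gamma_{\xi,K}$ on $[0,T+2]$, starting at $\xi$, whose uniform distribution is within Prokhorov distance $\varepsilon/4$ of $\mathbb P^\theta_\xi$ on $[0,T]$. After changing each path by at most $\varepsilon/4$ in the uniform norm, we may assume the following.

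- For small $s$, $\gamma_{\xi,k}(s)=\xi+\sqrt s\,e_k$, with distinct unit vectors $e_k$.
- On $(0,T+2]$ all the paths are smooth, injective and pairwise disjoint. They avoid $\Xi$ and have nonzero velocity.

The second property is general position for curves in dimension $d\ge3$. Let $\Gamma$ be the union of the traces on $[0,T+1]$. It is polar by (F5).

Choose a smooth vector field $v$ on $\mathbb R^d\setminus\Xi$ and a smooth function $\psi_0$ such that
$$v(\gamma_{\xi,k}(s))=\gamma_{\xi,k}'(s),\qquad\psi_0(\gamma_{\xi,k}(s))=s.$$
Near each $\xi$ we take $v(x)=(x-\xi)/(2|x-\xi|^2)$ and $\psi_0(x)=|x-\xi|^2$, which is consistent with these requirements. Then $v\cdot\nabla\psi_0=1$ on $\Gamma\setminus\Xi$, and $\mathcal L_{\theta'}\psi_0>0$ on a neighbourhood $O_0$ of $\Xi$.

Let $\psi_1$ be the squared distance to the curves, multiplied by a nonnegative cut-off that vanishes near $\Xi$ and equals one outside $O_0$. This function is smooth near $\Gamma$, and its gradient vanishes on $\Gamma$. By ellipticity, $\mathcal L_{\theta'}\psi_1$ is nonnegative on $\Gamma$ and positive on $\Gamma\setminus O_0$. Take $\psi=\psi_0+M\psi_1$ with $M$ large. There are then a bounded open set $O\supset\Gamma$ and $c_0\in(0,1/2]$ such that $\psi$ is smooth near $\bar O$ and
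$$\mathcal L_{\theta'}\psi\ge2c_0\ \text{ on }O,\qquad v\cdot\nabla\psi\ge2c_0\ \text{ on }O\setminus\Xi.\tag{3.1}$$

*Step 2: The stationary law.* We claim that there is an open set $U$, with $\Gamma\subset U\subset O$, such that property 2 holds for every smooth elliptic generator satisfying
$$\mathcal L_Y=\mathcal L_{\theta'}\ \text{ outside }U,\qquad\mathcal L_Y\psi\ge c_0\ \text{ on }O.\tag{3.2}$$
The constants in this step depend on neither $U$ nor $Y$.

Let $V\ge1$ be smooth, constant on $O$, and equal to $1+|x|^2$ for large $|x|$. Then $\mathcal L_YV=\mathcal L_{\theta'}V\le C-cV$. By (F4), $Y$ is regular and geometrically ergodic, and its stationary version has $\mathbb EV(Y_0)\le C$. Let $\sigma$ be the first time that this version is outside $O$. Dynkin's formula for $\psi$ gives $\mathbb E\sigma\le C$. Also $V(Y_\sigma)=V(Y_0)$.

For an event $E$ of paths on $[0,S]$ and any $S_1>0$, stationarity gives
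$$\Bigl|\mathbb P(Y\in E)-\frac1{S_1}\mathbb E\int_\sigma^{\sigma+S_1}\mathbf 1_E(Y_{s+\cdot})\,ds\Bigr|\le\frac{\mathbb E\sigma}{S_1}.$$
After time $\sigma$, couple $Y$ with a copy of $X^{\theta'}$ until they reach $\bar U$. Replacing $Y$ by this copy changes the time average by at most
$$p(U)=\sup_{x\notin O}\mathbb P^{\theta'}_x\bigl(X\text{ hits }\bar U\text{ by time }S+S_1\bigr).$$
By (F4) for $X^{\theta'}$, the new average is within $C\,\mathbb EV(Y_\sigma)/S_1$ of the stationary probability of $E$ under $\theta'$. The total error is therefore at most $C/S_1+p(U)$. Choose first $S_1$ and then, by (2.1), the set $U$. This proves the claim.

*Step 3: The dynamics inside $U$.* Take $r>0$ so small that the balls $B(\xi,4r)$ are disjoint, lie in $U$, and meet $\Gamma$ only in its initial rays. We also require that $v$ and $\psi$ have their radial form on these balls. Let $\beta$ be a cut-off, radial about each $\xi$, which equals one on the balls $B(\xi,r)$ and vanishes outside the balls $B(\xi,3r/2)$. Let $\chi\in C_c^\infty(U)$ equal one near $\Gamma$ and near the balls $\bar B(\xi,3r)$. Both cut-offs take values in $[0,1]$. Define
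$$\mathcal L_Y=\chi\bigl[(\beta+\nu)\Delta+(1-\beta)v\cdot\nabla+w\cdot\nabla\bigr]+(1-\chi)\mathcal L_{\theta'} .$$
Here $\nu>0$, and $w$ is a smooth field, compactly supported in the shells $2r<|x-\xi|<3r$ and tangent to the spheres about $\xi$. Since $w\cdot\nabla\psi=0$, and $\Delta\psi=2d$ where $\beta>0$, (3.1) implies (3.2) for small $\nu$.

It remains to choose $w$. Fix a small $\delta>0$. On $\partial B(\xi,2r)$ take $K$ disjoint, smoothly embedded closed discs, each of normalised area $(1-\delta)/K$. On $\partial B(\xi,3r)$ take a small cap about each point $\xi+3re_k$. By continuous dependence, the caps can be chosen so that solutions of $\dot x=v(x)$ starting in the $k$th cap stay within $\delta$ of $\gamma_{\xi,k}(9r^2+\cdot)$ for time $T$. They can also be kept in the interior of $\{\chi=1\}$ and outside all the balls $B(\xi',3r)$, $\xi'\in\Xi$.

There is an isotopy of the sphere that carries the $k$th disc into the $k$th cap for every $k$: contract the discs and then move their centres. The flow of $v$ crosses the shell radially in time $5r^2$. We choose $w$ so that the flow of $v+w$ performs the isotopy during this crossing.

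Now start $Y$ at $\xi$. By rotational symmetry it leaves $B(\xi,2r)$ at a uniformly distributed point, and by (3.2) the mean exit time is at most $4r^2/c_0$. As $\nu\to0$, its subsequent motion from each disc converges to the flow of $v+w$. Choose $\delta$ and $r$ small, then $w$, and finally $\nu$ small. By uniform continuity of the curves, $\mathbb P_\xi$ is then within Prokhorov distance $\varepsilon/2$ of their uniform distribution. This gives property 1. ∎

**Corollary 3.1.** *Let $d\ge3$ and let Assumption 2.1 hold. For every procedure and all $\varepsilon,\eta>0$, there are $\vartheta\in\Theta$ and a stationary, geometrically ergodic regular diffusion $Y$ such that $\max_{\xi\in\Xi}\pi_{\rm p}(Y,\vartheta;\xi)\le\varepsilon$ and*
$$\mathbb P\bigl(|\hat\theta-\vartheta|\ge\tfrac12\operatorname{diam}\Theta\bigr)\ge\tfrac12-\eta .$$

*Proof.* Choose $\theta,\theta'$ with $|\theta-\theta'|=\operatorname{diam}\Theta$. Suppose that the claim fails for $\vartheta=\theta'$ and the stationary process $X^{\theta'}$. Then for some $S$ the event
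$$\bigl\{\tau\le S,\ |\hat\theta-\theta'|<\tfrac12\operatorname{diam}\Theta\bigr\}$$
has probability at least $1/2$ under this process. It has probability at least $1/2-\eta$ under the process $Y$ of Proposition 3.1. Take $\vartheta=\theta$. ∎

**Remark 3.1.** The procedure may depend on $\varepsilon$. The result does not contradict [7, Prop. 4.1], where the perturbed process is fixed before the sample size tends to infinity. It shows that no rule for choosing the sample size, and no change of estimator, makes that convergence uniform.

## 4. Inference Techniques in Dimensions One and Two

From now on Assumptions 2.1 and 2.2 hold. Constants may depend on the model and on $\Xi,\phi,t,T$. Unless stated otherwise, they do not depend on $Y,\theta,\varepsilon$ or $N$.

### 4.1. The estimating equation

We use a version of the equation in [7] that is smoothed in time. For $\zeta\in C_c^\infty((0,t))$ and a path $\omega$, put
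$$a_j(\omega)=\int_0^t\zeta(s)\,\mathcal L_j\phi(\omega_s)\,ds,\qquad b(\omega)=-\int_0^t\zeta'(s)\,\phi(\omega_s)\,ds .$$
Itô's formula gives
$$\mathbb E^\theta_x[b-a\cdot\theta]=0\qquad\text{for every }x.\tag{4.1}$$
Fix $\zeta$ close to $1$ in $L^1(0,t)$. By compactness and (F1), there is $\kappa>0$ such that the matrices $A_\theta=(\mathbb E^\theta_{\xi_i}a_j)_{i,j}$ have smallest singular value at least $3\kappa$ for all $\theta\in\Theta$. Each $F\in\{a_1,\dots,a_n,b\}$ satisfies
$$|F|\le C_F,\qquad|F(\omega_{s+\cdot})-F(\omega'_{s'+\cdot})|\le C_F\Bigl(|s-s'|+\sup_{[s,s+t]}|\omega-\omega'|\Bigr),\tag{4.2}$$
because a time shift can be moved onto $\zeta$.

Given approximations $\hat A\in\mathbb R^{m\times n}$ and $\hat b\in\mathbb R^m$, let $\hat\theta$ be a measurably chosen point of $\Theta$ nearest to the least squares solution $\hat A^+\hat b$.

**Lemma 4.1.** *If $\|\hat A-A_\theta\|\le\kappa+e$ and $|\hat b-\hat A\theta|\le e$, then $|\hat\theta-\theta|\le Ce$.*

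*Proof.* If $e\le\kappa$, the smallest singular value of $\hat A$ is at least $\kappa$, and so $|\hat\theta-\theta|\le2e/\kappa$. Otherwise the error is at most $\operatorname{diam}(\Theta)\,e/\kappa$. ∎

### 4.2. Approximating expectations from one trajectory

A *trial* at $\xi$ with radii $r\le R$ has three steps.

1. Wait until the path enters $\bar B(\xi,r)$.
2. Wait until the first subsequent time $\tau$ at which it is outside $D=B(\xi,R)$.
3. Record $a(Y_{\tau+\cdot})$ and $b(Y_{\tau+\cdot})$.

The next trial at $\xi$ begins at time $\tau+t$. Trials at different points run concurrently. Given the past up to an entrance at $z$, the record of a functional $F$ has conditional mean
$$u_F(z)=\mathbb E_zF(Y_{\tau_D+\cdot}).\tag{4.3}$$

A compact planar set *surrounds* $x$ if $x$ is not in the unbounded component of its complement. Let $\operatorname{Loop}(x,D)$ be the event that the trace $Y[0,s]$ surrounds $x$ for some $s<\tau_D$. A trial is *loopless* if $\operatorname{Loop}(\xi,D)$ fails for the path started at its entrance time.

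**Procedure A** ($d\le2$). If $d=1$, perform $N$ trials at each $\xi_i$ with $r=R=0$. If $d=2$, proceed at each $\xi_i$ in stages $k=1,2,\dots$. Stage $k$ consists of $kN$ trials with $R=N^{-1/2}$ and $r=2^{-k}R$. Stop at the first stage in which the fraction of loopless trials is at most $N^{-1/2}$, and retain only that stage.

**Procedure B** ($d=2$). Perform $N$ trials at each $\xi_i$ with fixed radii $r=\ell/2$ and $R=\ell$.

In both procedures, the $i$th rows of $\hat A$ and $\hat b$ are the averages of the retained records at $\xi_i$. Neither procedure uses $\varepsilon$.

## 5. Error Analysis for the Estimation Procedures

### 5.1. Two lemmas on loops

**Lemma 5.1.** *Let $Y$ be a regular planar diffusion, and let $u$ be a bounded solution of $\mathcal L_Yu=0$ in a disc $D$. For $x,z\in D$,*
$$|u(z)-u(x)|\le2\sup_D|u|\;\mathbb P_z\bigl(\operatorname{Loop}(x,D)^c\bigr).$$

*Proof.* Put $v=\sup|u|+u\ge0$. If a compact subset of $D$ surrounds $x$, then the maximum of $v$ on that set is at least $v(x)$, by the maximum principle. So on $\operatorname{Loop}(x,D)$ the path hits $\{v\ge v(x)\}$ before leaving $D$. Optional stopping gives $v(z)\ge v(x)\,\mathbb P_z(\operatorname{Loop}(x,D))$, which bounds $u(x)-u(z)$ as claimed. Apply the same argument to $-u$. ∎

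**Lemma 5.2.** *Let $d=2$, let $K$ be compact, and let $\eta>0$. There is $\rho\in(0,1/10)$ such that the following holds for all $\theta\in\Theta$, $x\in K$, $0<R\le\rho$ and $|z-x|\le2\rho R$. With $\mathbb P^\theta_z$-probability at least $1-\eta$, there is $s<R^2$ such that $X[0,s]\subset B(x,R/2)$ and every continuous path within $\rho R$ of $X$ on $[0,s]$ surrounds $x$.*

*The same holds for any fixed regular diffusion, with $\rho$ depending on that diffusion.*

*Proof.* Let $\mathcal O_\rho$ be the set of paths $\omega$ on $[0,1]$ for which there are $s<1$ and $\rho'>\rho$ such that $\omega[0,s]\subset B(0,1/2)$ and every path within $\rho'$ of $\omega$ on $[0,s]$ surrounds $0$. These sets are open, and they increase as $\rho\downarrow0$.

With positive probability, a nondegenerate Brownian motion from $0$ closely follows a given curve that goes round $0$ and crosses itself transversally. By scaling and Blumenthal's law, it almost surely follows rescaled copies of this curve at arbitrarily small scales. Hence it belongs to $\bigcup_\rho\mathcal O_\rho$ almost surely.

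Suppose that the claim fails for every $\rho=1/k$, with data $\theta_k,x_k,R_k,z_k$. By (F1), the processes $(X_{R_k^2\,\cdot}-x_k)/R_k$ converge along a subsequence to such a Brownian motion. The portmanteau theorem shows that their probabilities of $\mathcal O_{1/k}$ tend to one, a contradiction. ∎

### 5.2. Convergence rate under closeness of marginals

**Proposition 5.1.** *Let $d\le2$ and let Assumptions 2.1 and 2.2 hold. Procedure A terminates almost surely for every regular diffusion $Y$ and every initial law. If $\pi_{\rm m}(Y,\theta)\le\varepsilon$, then for all $N\ge1$ and $y\ge1$,*
$$\mathbb P\Bigl(|\hat\theta-\theta|>C\bigl(\varepsilon+\sqrt{y/N}\bigr)\Bigr)\le Ce^{-y}.\tag{5.1}$$

*Proof.* We may assume $\varepsilon\le1$. Fix $\xi\in\Xi$ and $F\in\{a_1,\dots,a_n,b\}$. Since $F$ is a time integral of bounded Lipschitz functions,
$$|\mathbb E_\xi F-\mathbb E^\theta_\xi F|\le C\varepsilon.\tag{5.2}$$
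For $d=1$ the path hits $\xi$ at arbitrarily large times, and the records are independent with mean $\mathbb E_\xi F$. Hoeffding's inequality, (4.1) and Lemma 4.1 give the claim.

Let $d=2$, and put $p(z)=\mathbb P_z(\operatorname{Loop}(\xi,D)^c)$. By the last assertion of Lemma 5.2, $p(z)\to0$ as $z\to\xi$. By Markov's inequality, the probability that stage $k$ fails tends to zero. So the procedure terminates.

Regard all stages as being performed. In stage $k$, compare the average of the records of $F$, and the average of the loopless indicators, with the averages of their conditional means. By the Azuma–Hoeffding inequality, each difference is at most $C\sqrt{y/N}$ except with probability $2e^{-ky}$. These probabilities sum to at most $Ce^{-y}$ over all $k$, $\xi$ and $F$.

Outside the exceptional event, the average of $p$ over the entrance points of the retained stage is at most $C\sqrt{y/N}$. By (F2) and Lemma 5.1, the retained average of $F$ is then within $C\sqrt{y/N}$ of $u_F(\xi)$.

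Finally, (4.2) and (F3) give
$$
\begin{aligned}
|u_F(\xi)-\mathbb E_\xi F|&\le C\,\mathbb E_\xi(\tau_D\wedge T)\le C\int_0^T\mathbb P_\xi(Y_s\in D)\,ds\\
&\le C\int_0^T\Bigl(\varepsilon+\min\Bigl\{1,\frac{(R+\varepsilon)^2}{s}\Bigr\}\Bigr)ds\le C(\varepsilon+R).
\end{aligned}
$$
Since $R=N^{-1/2}$, the claim follows from (5.2), (4.1) and Lemma 4.1. ∎

Together with Corollary 3.1, this proves the dichotomy.

**Corollary 5.1.** *Under Assumptions 2.1 and 2.2, a uniformly convergent sequence of procedures exists if and only if $d\le2$.*

**Remark 5.1.** The argument given for $d=1$ applies in every dimension to independent trajectories started at the trial points. For $d\ge3$, the two observation designs therefore differ on the same class of perturbations.

### 5.3. Convergence rate under closeness of path laws

The number of stages in Procedure A depends on $Y$. We now show that closeness on path space makes the stages unnecessary. The difficulty is that the observed process may enter a disc at points which it hardly ever visits when started from the point where closeness is known. We therefore need a bound at every entrance point.

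**Lemma 5.3.** *Let $d=2$. There is $\ell_0>0$ with the following property. Let $\ell\le\ell_0$, $\xi\in\Xi$ and $D=B(\xi,\ell)$. Let $F$ satisfy (4.2), and suppose that $|\mathbb E_z^\theta F|\le\beta$ for all $z\in D$. If $Y$ is regular and $\pi_{\rm p}(Y,\theta;\xi_*)\le\varepsilon$ for one point $\xi_*$ of a compact set $K$, then*
$$|u_F(z)|\le12\beta+C\varepsilon\qquad\text{for all }z\in\bar B(\xi,\ell/2).$$
*The constant $C$ may depend on $\ell$, $K$ and $C_F$.*

*Proof.* We may assume $0<\varepsilon\le\ell/4$. Put $h=(T-t)/2$ and $g(s)=(1-s/h)_+$. Take $\rho$ from Lemma 5.2, applied with $\eta=1/24$ to the closed unit neighbourhood of $\Xi$. We require $\ell_0\le\min(\rho,\sqrt h)$ and will decrease $\ell_0$ below.

Write $u=u_F$. As in interior estimates for elliptic equations [4], we use a weighted norm:
$$\delta(z)=\ell-|z-\xi|,\qquad W(z)=\Bigl(\frac{\delta(z)+2\varepsilon}{\ell}\Bigr)^{3/2},\qquad M=\sup_DW|u|.$$
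We have $W\le2$ on $D$, so $M$ is finite. We shall prove that
$$W(x)|u(x)|\le2\beta+\tfrac12M+C\varepsilon\qquad\text{for all }x\in D.\tag{5.3}$$
This gives $M\le4\beta+C\varepsilon$. The lemma follows because $W\ge1/3$ on $\bar B(\xi,\ell/2)$.

Fix $x\in D$, and put $R=\delta(x)/2$ and $r=\rho R$. If $r<2\varepsilon$, then $W(x)\le C\varepsilon^{3/2}$ and (5.3) holds. Assume from now on that $r\ge2\varepsilon$.

*Step 1: Coupling.* By Strassen's theorem, we can couple $Y$ and $X=X^\theta$, both started at $\xi_*$, so that $\sup_{[0,T]}|X-Y|\le\varepsilon$ with probability at least $1-\varepsilon$. The coupling need not be adapted. We will use the Markov property of each process only in its own filtration.

For $Y$, let $\alpha$ be the hitting time of $\bar B(x,r)$, and let $\tau$ be the first exit from $D$ after $\alpha$. For $X$, define the following times.

- $\alpha_-$ is the hitting time of $\bar B(x,r+\varepsilon)$.
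- $\alpha_+$ is the first time $s\ge\alpha_-$ with $|X_s-x|\notin(r-\varepsilon,2r)$.
- $\tau_\pm$ is the first exit from $B(\xi,\ell\pm\varepsilon)$ after $\alpha_+$.

Let $\Omega_0$ be the event that the coupling succeeds and $|X_{\alpha_+}-x|\le r-\varepsilon$. On $\Omega_0$, after truncating every time at $2h$, we have
$$\alpha_-\le\alpha\le\alpha_+\le\tau_-\le\tau\le\tau_+.\tag{5.4}$$
Between the truncated times $\alpha$ and $\alpha_+$, the process $Y$ stays in $\bar B(x,2r+\varepsilon)\subset B(x,R)$.

*Step 2: Estimates for the model.* For a large fixed $p$, the function $1-((r-\varepsilon)/|z-x|)^p$ has $\mathcal L_\theta$-image at most $-c$ on the annulus $r-\varepsilon\le|z-x|\le2r$. It is nonnegative there, at most $C\varepsilon/r$ where $|z-x|\le r+\varepsilon$, and at least $1/2$ on the outer circle. Next, $H(z)=(\ell+\varepsilon)^2-|z-\xi|^2$ satisfies $\mathcal L_\theta H\le-c$ on $B(\xi,\ell+\varepsilon)$ if $\ell_0$ is small, and $H(X_{\tau_-})\le C\varepsilon$. Dynkin's formula for these two functions gives
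$$\mathbb P(\Omega_0^c)+\mathbb E(\alpha_+-\alpha_-)+\mathbb E(\tau_+-\tau_-)\le C\varepsilon/r.\tag{5.5}$$

On the same disc,
$$\mathcal L_\theta\sqrt H=\frac{\mathcal L_\theta H}{2\sqrt H}-\frac{\nabla H\cdot G\nabla H}{8H^{3/2}}\le-c\,\ell^2H^{-3/2},\qquad H\le3\ell(\delta+\varepsilon).$$
Dynkin's formula on smaller discs and monotone convergence yield
$$\mathbb E\Bigl[\int_{\alpha_+}^{\tau_+}\Bigl(\frac{\ell}{\delta(X_s)+\varepsilon}\Bigr)^{3/2}ds\ \Big|\ \mathcal F^X_{\alpha_+}\Bigr]\le C_0\ell^2,\tag{5.6}$$
where $C_0$ is independent of $\ell$, $K$ and $F$. Decrease $\ell_0$ so that $C_0\ell_0^2/h\le1/8$.

By (F3), the mean time spent by $X$ in $\bar B(x,r/2)$ during $[0,h/2]$ is at least $cr^2$. From any point of that disc it is at most $Cr^2\log(1/r)$. The disc is therefore hit by time $h/2$ with probability at least $c/\log(1/r)$. Its hitting time is at least $\alpha_+$, so
$$q:=\mathbb E\,g(\alpha_+)\ge c\,r^{1/2}.\tag{5.7}$$

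*Step 3: Comparing $u(x)$ with an average.* Put $J=\mathbb E[g(\alpha)u(Y_\alpha)]$ and $m_x=\sup_{B(x,R)}|u|$. On $B(x,R)$ we have $W\ge W(x)/3$, so $m_x\le3M/W(x)$. Also $m_x\le C_F$.

Suppose that $\Omega_0$ occurs, that $\alpha_+<h$, and that $X$ performs the event of Lemma 5.2 after $\alpha_+$. Since $\varepsilon\le\rho R$ and $R^2\le h$, the process $Y$ then surrounds $x$ after time $\alpha$ and before leaving $B(x,R)$. Using (5.4), (5.5) and the strong Markov property of $X$, we obtain
$$\mathbb E\bigl[g(\alpha);\,Y_{\alpha+\cdot}\notin\operatorname{Loop}(x,B(x,R))\bigr]\le\frac q{24}+\frac{C\varepsilon}r,\qquad|\mathbb Eg(\alpha)-q|\le\frac{C\varepsilon}r.$$
Lemma 5.1 and the strong Markov property of $Y$ now give
$$|J-q\,u(x)|\le\frac{qM}{4W(x)}+\frac{C\varepsilon}r.\tag{5.8}$$

*Step 4: Bounding the average.* We have $1-g(s)=h^{-1}\int_0^h\mathbf 1_{\{s>s'\}}\,ds'$. The Markov property of $Y$ therefore gives $J=J_1+J_2$, where
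$$J_1=\mathbb E\bigl[g(\alpha)g(\tau-\alpha)F(Y_{\tau+\cdot})\bigr],\qquad J_2=\frac1h\,\mathbb E\Bigl[g(\alpha)\int_\alpha^{\tau\wedge(\alpha+h)}u(Y_s)\,ds\Bigr].$$

The integrand of $J_1$ is unchanged when both times are truncated at $2h$. It then involves only the path on $[0,2h+t]=[0,T]$. By (4.2), (5.4) and (5.5), $J_1$ differs by at most $C\varepsilon/r$ from
$$\mathbb E\bigl[g(\alpha_+)g(\tau_--\alpha_+)F(X_{\tau_-+\cdot})\bigr].$$
Since $X_{\tau_-}\in D$, this expectation has modulus at most $\beta q$.

In $J_2$, replace $u$ by $|u|$. At a cost of $C\varepsilon/r$, we may restrict to $\Omega_0$, replace $g(\alpha)$ by $g(\alpha_+)$, and discard the times before $\alpha_+$. When $g(\alpha_+)>0$, the remaining times lie in $[\alpha_+,\tau_+\wedge2h]$. At those times,
$$|u(Y_s)|\le\frac{M}{W(Y_s)}\le M\Bigl(\frac\ell{\delta(X_s)+\varepsilon}\Bigr)^{3/2}.$$
Hence (5.6) gives $|J_2|\le qM/8+C\varepsilon/r$.

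Combine these bounds with (5.8), multiply by $W(x)/q$, and use $W\le2$ and (5.7). The result is
$$W(x)|u(x)|\le2\beta+\tfrac12M+C\varepsilon\,W(x)\,r^{-3/2}.$$
Since $\delta(x)=2r/\rho$ and $2\varepsilon\le r$, we have $W(x)\le Cr^{3/2}$. This proves (5.3). ∎

**Proposition 5.2.** *Let $d=2$ and let Assumptions 2.1 and 2.2 hold. There is $\ell>0$, depending only on the model and on $\Xi,\phi,t,T$, with the following property. Let $Y$ be a regular diffusion such that $\pi_{\rm p}(Y,\theta;\xi_*)\le\varepsilon$ for at least one point $\xi_*$ of a compact set $K$. Then Procedure B satisfies (5.1) for every initial law, with a constant that may also depend on $K$.*

*Proof.* By (F1) and compactness,
$$\beta(\ell)=\sup\bigl\{|\mathbb E^\theta_za_j-\mathbb E^\theta_{\xi_i}a_j|:\ \theta\in\Theta,\ i\le m,\ j\le n,\ |z-\xi_i|\le\ell\bigr\}$$
tends to zero with $\ell$. Fix $\ell\le\ell_0$ such that $12\sqrt{mn}\,\beta(\ell)\le\kappa$.

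At $\xi_i$, apply Lemma 5.3 to $F=a_j-(A_\theta)_{ij}$ with $\beta=\beta(\ell)$. Apply it also to $F=b-a\cdot\theta$, for which (4.1) allows $\beta=0$. This bounds the conditional means of all records, whatever the entrance points. By the Azuma–Hoeffding inequality, except with probability $Ce^{-y}$,
$$\|\hat A-A_\theta\|\le\kappa+C\bigl(\varepsilon+\sqrt{y/N}\bigr),\qquad|\hat b-\hat A\theta|\le C\bigl(\varepsilon+\sqrt{y/N}\bigr).$$
Lemma 4.1 completes the proof. ∎

**Remark 5.2.** On unperturbed data with a fixed starting point, each trial of Procedure B has bounded mean duration, by (F4) and Assumption 2.1. Its mean observation time is then $O(N)$. For a general $Y$, the guarantee is in terms of the number of completed trials, which is observable.

## 6. Examples: Sharpness of the Rates and Hypotheses

A standard two-point argument shows that neither term in (5.1) can be improved in general by a procedure with the observation time of Procedure B.

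**Proposition 6.1.** *Let Assumption 2.1 hold. Suppose that $\Theta$ contains a segment $\theta_s=\theta_0+se$, $0\le s\le s_0$, with $|e|=1$ and $s_0>0$. Suppose that $G$ does not change along it and that $|G^{-1/2}\sum_je_jf_j|\le C(1+|x|)$. Consider a procedure with $\mathbb E^{\theta_0}_{x_0}\tau\le N$, where $N\ge1$, and let $0\le\varepsilon\le1$.*

*Then there are $\theta\in\Theta$ and a regular $Y$, with $\max_{\xi\in\Xi}\pi_{\rm p}(Y,\theta;\xi)\le\varepsilon$, such that*
$$\mathbb P_{x_0}\bigl(|\hat\theta-\theta|\ge c(\varepsilon+N^{-1/2})\bigr)\ge\tfrac14 .$$
*Here $c>0$ may depend on $x_0$ and on the segment.*

*Proof.* By Girsanov's theorem and Dynkin's formula for $|x|^2$, the relative entropy of $\mathbb P^{\theta_0}_{x_0}$ with respect to $\mathbb P^{\theta_s}_{x_0}$, up to time $\tau$, is at most
$$Cs^2\,\mathbb E^{\theta_0}_{x_0}\int_0^\tau(1+|X_u|^2)\,du\le Cs^2\bigl(1+\mathbb E^{\theta_0}_{x_0}\tau\bigr).$$
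For $s=c_1N^{-1/2}$ with $c_1$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of these two unperturbed models, the error is therefore at least $s/2$ with probability at least $1/4$.

Now apply the entropy bound on $[0,T]$ from each trial point, with $s=c_1\varepsilon$. It shows that $Y=X^{\theta_0}$ is within path distance $\varepsilon$ of both $\theta_0$ and $\theta_s$. For one of these parameters, the error is at least $s/2$ with probability at least $1/2$. Take the larger of the two lower bounds. ∎

The next example shows that path closeness cannot be replaced by marginal closeness in Proposition 5.2. It also shows that Procedure B fails for $d\ge3$ even under closeness in total variation from most starting points.

**Proposition 6.2.** *Let $d\ge2$ and let Assumption 2.1 hold. Fix $\theta,\theta'\in\Theta$, radii $0<r<R$, an integer $N$, and $\varepsilon>0$. There are regular diffusions $Y,Y'$ and a common starting point from which, with probability at least $1-\varepsilon$ under a suitable coupling, their paths agree until $N$ trials have been completed at every trial point. Moreover, $Y$ is close to $X^\theta$, and $Y'$ to $X^{\theta'}$, in the following sense.*

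1. *If $d=2$, their marginals from $\Xi$ up to time $T$ are within $\varepsilon$ in total variation.*
2. *If $d\ge3$, their path laws on $[0,T]$ are within $\varepsilon$ in total variation from every starting point outside a set of volume at most $\varepsilon$. This set is disjoint from $\Xi$.*

*Proof.* Choose a smooth simple arc that avoids $\Xi$, enters every $B(\xi_i,r)$ and leaves every $\bar B(\xi_i,R)$.

If $d\ge3$, complete it to a smooth simple closed curve $\Gamma$ avoiding $\Xi$. Let $O$ be a bounded neighbourhood of $\Gamma$, disjoint from $\Xi$, with volume at most $\varepsilon$. By (2.1), there is a neighbourhood $U\subset O$ of $\Gamma$ which either model, started outside $O$, hits by time $T$ with probability at most $\varepsilon$.

If $d=2$, let $O$ be a thin neighbourhood of the arc, diffeomorphic to a disc and disjoint from $\Xi$. Choose it so that all marginals of both models from $\Xi$, up to time $T$, give it mass at most $\varepsilon/2$. This is possible by path continuity for small times and by (F3) for the remaining times. Let $\Gamma\subset O$ be a smooth Jordan curve that enters and leaves the same balls as the arc.

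Since points are polar, there is a small disc $O'\subset O$ which both models, started in $\Xi$, hit by time $T$ with probability at most $\varepsilon/2$. Choose a diffeomorphism $\Phi$ of the plane, equal to the identity outside a compact subset of $O$, such that $\Gamma\subset U:=\Phi(O')$. Replace the models by $\Phi(X^\theta)$ and $\Phi(X^{\theta'})$. This changes their marginals from $\Xi$ by at most $\varepsilon/2$. The new processes hit $U$ by time $T$ with probability at most $\varepsilon/2$.

In either case, use a cut-off supported in $U$ to make both generators equal to $v\cdot\nabla+\nu\Delta$ near $\Gamma$, where $v$ is a smooth extension of the unit tangent field. The resulting diffusions are regular by (F4) and satisfy the closeness claims. Start them at the same point of $\Gamma$ and drive them with the same noise. For small $\nu$, with probability at least $1-\varepsilon$, they follow $\Gamma$ for enough circuits to complete all trials without leaving the region where their generators agree. ∎

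## 7. Conclusion

We have determined when the ensemble error bound of [7] extends to one continuously observed trajectory of a regular diffusion. Under Assumptions 2.1 and 2.2, and uniformly over initial laws, the error $O(\varepsilon+N^{-1/2})$ is attainable as follows.

| Closeness at the trial points | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Marginal laws | with $N$ trials | with a data-dependent number of trials | impossible |
| Path laws | with $N$ trials | with $N$ trials; closeness from one point suffices | impossible |

In dimension three and above, a uniform guarantee therefore needs more than closeness at the trial points. Smoothness, ellipticity, stationarity and geometric mixing do not supply it unless they come with quantitative bounds.

Several questions remain. Our lower bounds also apply to discrete observations, but the planar procedures use the continuous path. It is open whether Proposition 5.2 holds with a sampling step chosen independently of $Y$. It is also open whether a sequential procedure can succeed for $d\ge3$ when closeness is known from most starting points, since Proposition 6.2 only excludes a fixed number of trials with fixed radii.
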